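\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Regret of Federated Private Bandits via a Last-Selection Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Song and Fragouli bounded the regret of a master-worker Upper Confidence Bound (UCB) algorithm whose agents share privatized indices and play in blocks of doubling length. We give a short proof of their bound, with the same constants and for every value of its free parameter. The proof controls the last selection of each suboptimal arm by one inequality and takes its expectation. The required estimates on the privacy noise are proved directly. The argument also lowers the order of the bound from $\log^{2.25}T$ to $\log^2T$.
\end{abstract}

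\section{Introduction}

The nodes of a distributed system make better decisions when they share what they learn, but what they share may disclose something about their users. A retail group is a typical case. Each branch suggests items to its own customers, the head office would like to pool the responses, and no single response should be recoverable from what a branch reports.

Li, Song and Fragouli \cite{LSF} modelled this as a multi-armed bandit problem with several agents. In their DP-Master-worker UCB algorithm, each agent builds its indices from reward sums perturbed for differential privacy (DP), and a central node averages these indices. To save communication, an arm that keeps winning is played in blocks of doubling length. Their main guarantee for this algorithm, \cite[Theorem 2]{LSF}, is an explicit polylogarithmic regret bound.

This paper gives a simpler proof of that bound. One block can do little more than double the number of plays of an arm, so only the last selection of the arm matters. The index inequality that allows this selection can be averaged as it stands, and it then bounds the expected number of plays.

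\subsection{Related Work}

The proof in \cite{LSF} builds on the analysis of UCB by Auer \textit{et al.} \cite{ACF}. It fixes a threshold on the number of plays and splits each later mistake into three events. The blocks are handled, as in Kalathil \textit{et al.} \cite{KNJ}, by a fourfold sum over switching times, block lengths and two sample sizes. The threshold is found with the Lambert $W$ function, as in Tossou and Dimitrakakis \cite{TD}; Hu \textit{et al.} \cite[Appendix E]{Hu} report problems in the latter analysis. Subsequent work on private federated bandits, such as \cite{Zhu,LS}, studies different algorithms.

The shortest UCB proofs that we know condition on an event where the confidence bounds hold; see \cite[Chapter 7]{LSz} and Krishnamurthy \cite{Kr}. They treat one play per decision. Applied directly to doubling blocks, they lose a factor of two, because the last block can overshoot the threshold. The sum in \cite{LSF} does not account for this overshoot, since it counts only runs that start above the threshold.

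Our ingredients are classical. Looking at the last pull of an arm is a standard device, used for example in \cite{KZ}. Lemma~\ref{lem:walk} is Kingman's martingale bound \cite{Ki} followed by optimization of a linear penalty, a step familiar from Dubins and Schwarz \cite{DS}, and we claim no novelty for it. Ren and Zhang \cite{RZ} use a related linearization, at a stopping time, in their study of Gaussian UCB. Our contribution is to combine these ideas so that neither a threshold nor a sum over blocks is needed.

\subsection{Main Contributions}

i) We bound the regret in three short steps for arbitrary privacy noise (Theorem~\ref{thm:general}). The proof uses no confidence event for a suboptimal arm and solves no transcendental inequality.

ii) We deduce \cite[Theorem 2]{LSF} with its exact constants (Theorem~\ref{thm:main}). This holds both for the mechanism described in \cite{LSF} and for any mechanism with the accuracy assumed there.

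iii) As an extension, we treat the larger noise that Chan \textit{et al.} \cite{CSS} use to obtain $\epsilon$-DP. We also show that a condition on the first released sum, implicit in \cite{LSF}, cannot be dropped.

The decentralized algorithm of \cite{LSF}, and its bound in Theorem 4 there, are not treated here.

\section{System Model and Problem Formulation}

\subsection{Federated Private Bandit Framework}

There are $M\ge1$ agents, $K\ge2$ arms and $T\ge2$ time slots. Logarithms are natural, $L=\log T$, and $x^+=\max(x,0)$. The $n$-th play of arm $j$ by agent $i$ yields a reward $r_{i,j}(n)\in[0,1]$ with mean $\mu_j$. The rewards are independent, and we regard them as drawn in advance.

Arm 1 is the best arm. The gaps $\Delta_j=\mu_1-\mu_j>0$, $j\ge2$, have minimum $\Delta_{\min}$ and maximum $\Delta_{\max}$. In the algorithm below all agents play the same arm in each slot. If each has played arm $j$ a total of $n_j(T)$ times by the end of slot $T$, the regret is
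\[
R(T)=M\sum_{j=2}^K\Delta_j\,\E\, n_j(T).
\]

\subsection{Differential Privacy}

Agent $i$ feeds the rewards of arm $j$ to its own copy of the hybrid mechanism, with parameter $\epsilon>0$. After $n$ rewards the mechanism releases
\[
s_{i,j}(n)=r_{i,j}(1)+\dots+r_{i,j}(n)+z_{i,j}(n).
\]
It does so by covering $\{1,\dots,n\}$ with nodes of binary trees and adding Laplace noise at each node. The noise is also drawn in advance, so $z_{i,j}(n)$ is defined for all $n\le T$.

The noise has been specified in three ways, and we cover each of them. Let $k\ge1$ and $2^k\le n<2^{k+1}$, and write $\mathrm{Lap}(b)$ for the centered Laplace law of scale $b$.
\begin{itemize}
\item[(N1)] \textit{As described in \cite[Section II-B]{LSF}:} $z_{i,j}(n)$ is a sum of at most $2k+1$ independent $\mathrm{Lap}(1/\epsilon)$ variables.
\item[(N2)] \textit{As assumed in \cite[Fact 1]{LSF}:} $\Pr\{|z_{i,j}(n)|>x\epsilon^{-1}\log^{1.5}n\}\le e^{-x}$ for all $x>0$.
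\item[(N3)] \textit{As calibrated in \cite{CSS}:} $z_{i,j}(n)$ is a sum of $k+1$ variables $\mathrm{Lap}(2/\epsilon)$ and at most $k$ variables $\mathrm{Lap}(2k/\epsilon)$, all independent.
\end{itemize}
The calibration that gives $\epsilon$-DP is (N3). Its larger scales pay for the fact that one reward enters several nodes.

Throughout, the first release is assumed to satisfy
\begin{equation}\label{eq:first}
s_{i,j}(1)\ge0.
\end{equation}
This is part of what \cite{LSF} assumes, because its error bound vanishes at $n=1$. With Laplace noise, it is enforced by replacing the first release with its positive part, which costs no privacy.

\section{Federated Private Multi-Armed Bandits}

\subsection{DP-Master-worker UCB algorithm}

With the choice $\delta=T^{-4}$ of \cite{LSF}, the privacy bonus is
\[
v(n)=\frac1\epsilon\log\frac1\delta\,\log^{1.5}n=\frac{4L}{\epsilon}\log^{1.5}n .
\]
The maximum of $(\log^3x)/x$ for $x\ge1$ is $27/e^3<25/16$. Hence
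\begin{equation}\label{eq:v}
\log^{1.5}n\le\tfrac54\sqrt n,\qquad v(n)\le(5L/\epsilon)\sqrt n .
\end{equation}

\noindent\textbf{Algorithm 1} \cite{LSF}. In slots $t=1,\dots,K$, every agent plays arm $t$. A counter $\eta$ is then set to 1, and each later slot $t$ proceeds as follows.
\begin{enumerate}
\item If $\eta\in\{1,2,4,\dots\}$, a \emph{selection} takes place. For each arm $j$, played $n$ times so far, agent $i$ reports the index
\[
\frac{s_{i,j}(n)}{n}+\sqrt{\frac{2\log t}{n}}+\frac{v(n)}{n}.
\]
An arm with the largest average index is selected. If it differs from the previous arm, $\eta$ is reset to 1.
\item Every agent plays the most recently selected arm and passes the reward to its mechanism. Then $\eta$ increases by 1.
\end{enumerate}

A \emph{block} consists of the slots from one selection until just before the next. We need only one property of the schedule:
\begin{equation}\label{eq:block}
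\text{an arm selected after $n$ plays receives a block of at most $n+1$ slots.}
\end{equation}
Indeed, after a switch the block has one slot. Otherwise it has at most $\eta$ slots, and the preceding $\eta-1$ slots used the same arm.

Define the averaged sampling error and the averaged noise by
\[
S_j(n)=\sum_{u=1}^n\Big(\frac1M\sum_{i=1}^Mr_{i,j}(u)-\mu_j\Big),\qquad
Z_j(n)=\frac1M\sum_{i=1}^Mz_{i,j}(n).
\]
The average index of arm $j$ in slot $t$, after $n$ plays, is then
\begin{equation}\label{eq:index}
I_j(n,t)=\mu_j+\frac{S_j(n)+Z_j(n)+\sqrt{2n\log t}+v(n)}{n}.
\end{equation}

\subsection{Regret analysis}

The noise enters the analysis through two numbers. With $W_j=\max_{2\le n\le T}Z_j(n)^+/\sqrt n$, put
\[
p=\max_j\Pr\{Z_j(n)<-v(n)\text{ for some }2\le n\le T\},\qquad
w=\max_j\,(\E W_j^2)^{1/2}.
\]

\begin{lemma}[Noise bounds]\label{lem:noise}
Under (N1), $Tp\le10$ and $\epsilon w\le5$. Under (N2), $Tp\le2$ and $\epsilon w\le\frac54L+2$. Under (N3), $Tp\le2400$ and $\epsilon w\le37$.
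\end{lemma}

Each case is a direct moment computation, given in Appendix B.

\begin{theorem}[Regret for arbitrary noise]\label{thm:general}
Let $B=\sqrt{1/2}+\sqrt{2L}+5L/\epsilon+w$. Algorithm 1 satisfies
\[
R(T)\le M\Delta_{\max}(1+2Tp)+M\sum_{j=2}^K\Big(3\Delta_j+\frac{2B^2}{\Delta_j}\Big).
\]
\end{theorem}

\textit{Proof outline.} Let $N_j$ be the last sample size at which the index of arm $j$ can reach $\mu_1$. Apart from an initial period in which the best arm may be underestimated, \eqref{eq:block} limits arm $j$ to $2N_j+3$ plays. Taking expectations in the inequality that defines $N_j$ gives $\Delta_j\E N_j\le B\sqrt{\E N_j}$. Appendix C contains the full proof.

\begin{theorem}[Regret of Algorithm 1; Theorem 2 of \cite{LSF}]\label{thm:main}
Fix any $0<\beta_0<1$ and let
\[
\ell=\max\left[\Big(\frac{8\log T}{\epsilon(1-\beta_0)\Delta_{\min}}\Big)^{2.25},\
\Big\lceil\frac{8\log T}{\Delta_{\min}^2\beta_0^2}\Big\rceil\right].
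\]
Under (N1) or (N2),
\begin{equation}\label{eq:main}
R(T)\le MK\Delta_{\max}(4+\ell).
\end{equation}
Under (N3), \eqref{eq:main} holds whenever $\epsilon\le1$ or $\beta_0\le1/10$, and it always holds with $\max(\ell,5000)$ in place of $\ell$.
\end{theorem}

This follows from Theorem~\ref{thm:general} by a comparison of constants, carried out in Appendix D.

\textit{Remark:} The statement in \cite{LSF} asks only for some $\beta_0$. We obtain every $\beta_0$ under both noise specifications of that paper. Under (N3) the fixed value $\beta_0=1/10$ works for all parameters, but we do not claim \eqref{eq:main} when $\epsilon>1$, $\beta_0>1/10$ and $\ell<5000$ hold together. For fixed $\epsilon$ and gaps, Theorem~\ref{thm:general} gives $O(MK\log^2T)$ regret in all three cases. Without \eqref{eq:first}, Laplace noise can cause regret $T^{1-o(1)}$, as Appendix E shows.

\section{Conclusion}

The regret bound of the DP-Master-worker UCB algorithm follows from one pathwise inequality and its expectation. The schedule enters only through \eqref{eq:block}, and the mechanism only through \eqref{eq:first} and the numbers $p$ and $w$. Theorem~\ref{thm:general} therefore applies unchanged to other schedules and mechanisms with these properties.

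\section{Appendix}

\subsection{Useful facts}

\textbf{Fact 1} (Hoeffding \cite{Ho}). \textit{Let $X_1,X_2,\dots$ be independent and centered, each with values in an interval of length 1. Then $\E e^{\lambda X_u}\le e^{\lambda^2/8}$ for real $\lambda$, and $\Pr\{X_1+\dots+X_n\le-x\}\le e^{-2x^2/n}$ for $x\ge0$.} This applies to the increments of $S_j$.

\textbf{Fact 2} (Ville \cite{Vi}). \textit{A nonnegative supermartingale that starts at 1 ever reaches the level $c>0$ with probability at most $1/c$.}

\textbf{Fact 3}. \textit{If $z$ is a sum of independent $\mathrm{Lap}(b_u)$ variables and $|\lambda|\max_ub_u<1$, then}
\[
\E e^{\lambda z}=\prod_u(1-\lambda^2b_u^2)^{-1},\qquad \E(z^+)^4\le12\Big(\sum_ub_u^2\Big)^2 .
\]
The inequality holds because $z$ is symmetric and $\mathrm{Lap}(b)$ has second moment $2b^2$ and fourth moment $24b^4$.

\subsection{Lemmas}

\begin{lemma}[Sampling error at a random time]\label{lem:walk}
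Every random variable $N$ with values in $\{0,\dots,T\}$, whether or not it is a stopping time, satisfies $\E S_j(N)\le\sqrt{\E N/2}$.
\end{lemma}

\begin{proof}
Let $a>0$ and $D=\max_{0\le n\le T}(S_j(n)-an)\ge0$. By Fact 1, $e^{8a(S_j(n)-an)}$ is a supermartingale, so Fact 2 gives $\Pr\{D\ge x\}\le e^{-8ax}$. Thus $\E S_j(N)\le a\E N+\E D\le a\E N+1/(8a)$. Take the infimum over $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The noise and the bonus both scale as $1/\epsilon$, so we take $\epsilon=1$. We fix an arm and drop its index. By convexity, each moment bound below passes from the individual agents to their average.

For (N1) and (N3) we bound a maximum by a sum and use Markov's inequality. For any $\lambda_n>0$ this gives
\[
w^4\le\sum_{n=2}^T\frac{\E(Z(n)^+)^4}{n^2},\qquad
p\le\sum_{n=2}^Te^{-\lambda_nv(n)}\,\E e^{-\lambda_nZ(n)},
\]
and Fact 3 bounds the terms. Call the range $2^k\le n<2^{k+1}$ level $k$. It has $2^k$ values of $n$, each with $n^2\ge4^k$ and $v(n)\ge4L(k\log2)^{1.5}\ge2.3k^{1.5}L$.

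\textit{Case (N1).} We have $w^4\le12\sum_{k\ge1}(2k+1)^22^{-k}=396<5^4$. With $\lambda_n=1/2$, level $k$ contributes at most $2^k(4/3)^{2k+1}T^{-k}\le(5/T)^k$ to $p$. Hence $Tp\le10$ for $T\ge10$, and for smaller $T$ this is trivial.

\textit{Case (N2).} Let $U_i=\max_{2\le n\le T}|z_i(n)|/\log^{1.5}n$, and let $U$ be the average of the $U_i$. A union bound gives $\Pr\{U_i>L+x\}\le e^{-x}$ for $x\ge0$. Therefore $(\E U^2)^{1/2}\le L+\sqrt2$ and $\E e^{U/2}\le2\sqrt T$. By \eqref{eq:v}, $W\le\frac54U$, so $w\le\frac54L+2$. Also $p\le\Pr\{U>4L\}\le2T^{-3/2}$.

\textit{Case (N3), needed only for the extension.} The squared scales sum to at most $4(k^3+k+1)$. Since $\sum_{k\ge1}k^a2^{-k}=1,2,6,26,150,9366$ for $a=0,1,2,3,4,6$,
\[
w^4\le192\sum_{k\ge1}(k^3+k+1)^22^{-k}=192\cdot9729<37^4 .
\]
On level 1 take $\lambda_n=7/16$. Then $\lambda_nv(n)\ge L$, and the contribution to $Tp$ is at most $2(64/15)^3<156$. On level $k\ge2$ take $\lambda_n=0.35/k$. By Bernoulli's inequality, the moment generating function is at most
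\[
0.51^{-k}\big(1-0.49(k+1)/k^2\big)^{-1}\le2^{k+1}.
\]
Only levels with $2^k\le T$ occur, and $0.8\sqrt k>1$. So the contribution to $Tp$ is at most
\[
2\cdot4^k\,T^{1-0.8\sqrt k}\le2\cdot2^{k(3-0.8\sqrt k)}.
\]
The last exponent never exceeds $6.25$, and it is at most $-k/5$ for $k\ge16$. As $2^{6.25}<77$ and $\sum_{k\ge16}2^{-k/5}<1$, we get $Tp\le156+2(14\cdot77+1)<2400$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $\tau$ be the last slot $t\in\{K+1,\dots,T\}$ such that $I_1(n,t)<\mu_1$ for some $1\le n<t$. For $j\ge2$, let $N_j$ be the largest $n\in\{2,\dots,T\}$ such that $I_j(n,T)\ge\mu_1$. Each is set to 0 if no such value exists.

\textit{Step 1: the last selection.} An arm $j\ge2$ that is never selected is played at most once. Otherwise, let its last selection occur in slot $t$, after $n<t$ plays. If $t\le\tau$, then by \eqref{eq:block} all plays of this arm lie in the first $2\tau$ slots. If $t>\tau$, the index of arm 1 in slot $t$ is at least $\mu_1$, so $I_j(n,T)\ge I_j(n,t)\ge\mu_1$. Then $n\le\max(1,N_j)$, and \eqref{eq:block} gives $n_j(T)\le2n+1\le2N_j+3$. Consequently
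\begin{equation}\label{eq:path}
\sum_{j=2}^K\Delta_jn_j(T)\le2\Delta_{\max}\tau+\sum_{j=2}^K\Delta_j(2N_j+3).
\end{equation}

\textit{Step 2: the best arm.} For $t\ge3$, \eqref{eq:first} gives $I_1(1,t)\ge\sqrt{2\log t}>\mu_1$. Outside an event of probability at most $p$, we have $Z_1(n)+v(n)\ge0$ for all $2\le n\le T$. In that case $I_1(n,t)<\mu_1$ forces $S_1(n)<-\sqrt{2n\log t}$, an event of probability at most $t^{-4}$ by Fact 1. A union bound over $n<t$ yields
\[
\E\tau\le Tp+\sum_{t\ge3}t\cdot t\cdot t^{-4}\le Tp+\tfrac12 .
\]

\textit{Step 3: the other arms.} By \eqref{eq:v}, \eqref{eq:index} and the definition of $N_j$,
\[
\Delta_jN_j\le S_j(N_j)+\big(\sqrt{2L}+5L/\epsilon+W_j\big)\sqrt{N_j},
\]
which also holds when $N_j=0$. Take expectations, using Lemma~\ref{lem:walk} for the first term and the Cauchy--Schwarz inequality for the second. This gives $\Delta_j\E N_j\le B\sqrt{\E N_j}$, so $\E N_j\le B^2/\Delta_j^2$.

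The theorem follows by taking the expectation of \eqref{eq:path} and multiplying by $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $R(T)\le M\Delta_{\max}T$, we may assume $T>K(4+\ell)$. As $\ell\ge8L$, this gives $e^L>8+16L$, whence $L>4$ and $\ell>32$. By Theorem~\ref{thm:general}, it suffices to show that
\[
1+2Tp\le\ell\qquad\text{and}\qquad\sqrt2\,B\le\Delta_{\min}\sqrt\ell .
\]
The definition of $\ell$ gives $\beta_0\Delta_{\min}\sqrt\ell\ge\sqrt{8L}$ and $(1-\beta_0)\Delta_{\min}\sqrt\ell\ge8\ell^{1/18}L/\epsilon$. Adding these removes $\beta_0$:
\[
\Delta_{\min}\sqrt\ell\ge\sqrt{8L}+8\ell^{1/18}L/\epsilon .
\]
On the other hand, $\sqrt2\,B=1+2\sqrt L+\sqrt2(5L/\epsilon+w)$, and $1+2\sqrt L\le\sqrt{8L}$. It remains to check that
\begin{equation}\label{eq:check}
1+2Tp\le\ell\qquad\text{and}\qquad\sqrt2\,(5+\epsilon w/L)\le8\ell^{1/18}.
\end{equation}
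Under (N1) or (N2), Lemma~\ref{lem:noise} bounds the left sides by $21$ and $6.75\sqrt2<9.6$. Since $\ell>32>1.2^{18}$, \eqref{eq:check} holds, and \eqref{eq:main} is proved.

For the extension to (N3), run the same argument with $\max(\ell,5000)$ in place of $\ell$. Now $T>10^4$, so $L>9.2$. The left sides in \eqref{eq:check} are at most $4801$ and $12.8$, which suffices because $5000>1.6^{18}$.

Finally, suppose that $\epsilon\le1$ or $\beta_0\le1/10$. Then the original $\ell$ is at least $\min\{(8L)^{2.25},800L\}$. In the nontrivial case $T>K(4+\ell)$, we have $L>4$, hence $\ell>2000$, hence $L>8$, hence $\ell>5000$. So the replacement changes nothing.
\end{proof}

\subsection{The condition on the first release}

Take $M=1$ and $K=2$, with constant rewards 1 and 0. Let the two mechanisms be independent and satisfy (N1) or (N3). Suppose that, contrary to \eqref{eq:first}, each first release carries unclipped $\mathrm{Lap}(b)$ noise for a fixed $b>0$.

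With probability $\frac12e^{-(1+\sqrt{2L})/b}$ we have $Z_1(1)<-1-\sqrt{2L}$. Since $v(1)=0$, this makes $I_1(1,t)<0$ for every $t\le T$. Independently, with probability at least $\frac12-p$ we have $Z_2(n)\ge-v(n)$ for all $1\le n\le T$, which makes every index of arm 2 nonnegative. When both events occur, arm 1 is played only once. By Lemma~\ref{lem:noise}, whose proof does not use \eqref{eq:first},
\[
R(T)\ge\tfrac12(T-1)\big(\tfrac12-p\big)e^{-(1+\sqrt{2L})/b}=T^{1-o(1)} .
\]
Thus, without a condition such as \eqref{eq:first}, the bound \eqref{eq:main} fails for every fixed $\beta_0$ once $T$ is large.

\end{document}
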